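# SCORE VARIANCE ACTS AS FRICTION: AN EXACT GAP-FILLING LAW FOR A RANDOM FEATURE DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does the variance of a score estimate do to the samples of one trained diffusion model? Can it stop a model from memorizing when the estimate is centered on the memorizing score? We answer these questions on the $D$-dimensional torus, for a random feature estimator fit to denoising targets by the method of moments and an Euler solver that resolves its features. As the numbers of features and noise draws grow proportionally, the sampler converges to a *deterministic* flow in which variance acts as friction. Let $d_j(x)$ be the distance from $x$ to the $j$-th nearest training example. When the limiting flow is run to time zero, it has a positive density, up to null sets, exactly where the examples within distance $\sqrt2\,d_1$ span the space. For $M$ examples from a positive $C^2$ density, let $M\to\infty$ and then let the ratio of features to draws tend to zero. The total variation distance from that density then tends to $1-(1-2^{-D/2})^D\le D2^{-D/2}$, where any trajectory without a limit counts as an error. With exact score targets, or with a solver too coarse to resolve the features, the same model memorizes.

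## 1 INTRODUCTION

The optimum of the denoising score matching (DSM) objective is the score of the noised training set (Vincent, 2011), and sampling with it returns training examples. Why do trained models return anything else?

Most answers appeal to bias. The learned score may be smoothed (Chen, 2025), training may stop early (Bonnaire et al., 2025), or a large learning rate may make the optimum unstable (Wu et al., 2025). Mild errors are not enough, since they leave the support of a stochastic sampler unchanged (Pidstrigach, 2022).

The paper *High variance score function estimates help diffusion models generalize*, which we call HV, proposes variance instead. It argues that the noisy DSM target adds a mean-zero noise term to the probability flow ODE. The covariance of this term, the "V kernel", is large in improbable regions. Vastola (2025) extends this heuristic theory to models with as many features as noise draws, and finds that they tend to fill the gaps between examples.

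Two difficulties remain. First, the theory describes an average over training runs, whereas separately trained models often map the same seed to nearly the same sample (Kadkhodaie et al., 2024; Zhang et al., 2024). Second, as Vastola notes, white noise concentrated in the gaps can drive samples *out* of them. He speculates that correlations in time might reverse this.

We resolve both difficulties in a concrete model. The estimation error has mean zero at each fixed point, but not along a trajectory, because the sampler lingers where the error opposes its motion. Only this drag survives in the limit of many features. It is the same in every training run, and it can stop samples permanently. We identify the region where this happens and compute how much probability ends up there.

Trapping by compressible flows and laws of large numbers for tracers are known in fluid mechanics (Vergassola & Avellaneda, 1997; Komorowski et al., 2010). Our proofs also use the ODE method of stochastic approximation (Kushner & Yin, 2003) and likelihood ratio differentiation (Glynn, 1990). The new ingredients are friction bounds that hold uniformly over arbitrarily large and ill-conditioned covariances, and their consequences for generation.

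## 2 MATHEMATICAL FORMULATION

**Diffusion models.** The training set consists of distinct points $\mu_1,\dots,\mu_M\in\mathbb T^D=\mathbb R^D/\mathbb Z^D$. Let $\Lambda\subset\mathbb R^D$ be the set of their periodic copies, and let $d_1(x)\le d_2(x)\le\cdots$ be the distances from $x$ to the points of $\Lambda$. The forward process is $x_t=x_0+\sqrt{2t}\,\epsilon$ for $t\in(0,1]$, with $\epsilon\sim\mathcal N(0,I)$. Write $p_t$ for its density and $s=\nabla\log p_t$ for its score. The probability flow ODE (Song et al., 2021) is $-\dot x_t=s(x_t,t)$. It is run backwards from a seed $x_1\sim p_1$.

**Denoising score matching.** We draw $N$ independent triples $(x_i,t_i,y_i)$. Each uses a uniformly chosen example, a time with density $2t$, and the target $y=-\epsilon/\sqrt{2t}$. This time distribution is HV's choice $\lambda_*\propto\sigma_t^2$. The target satisfies

$$\mathbb E[y\mid x,t]=s(x,t),\qquad \Sigma(x,t):=\operatorname{Cov}(y\mid x,t)=\frac{I}{2t}+\nabla s(x,t). \tag{1}$$

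**Features.** Fix $\kappa>0$ and set

$$g=1/\lceil N^{1/(2D+2)}\rceil,\qquad h=g/N^2,\qquad r=\lceil\kappa Ng^{D+1}\rceil .$$

Cut space-time into cubic *windows* of side $g$, and cut time into *blocks* of length $h$. In each block, cut space into *bins* of side $h$, using a grid with an independent uniform shift. A bin belongs to the window containing its center. Each bin $c$ receives an independent code $\zeta_c\sim\mathcal N(0,I_r)$.

The features of a window are the constant $1$ and the $r$ coordinates of the code, all set to zero outside that window's bins. There are about $\kappa N$ features, and none depends on the data.

**Estimator.** Suppose a window contains $n$ draws, lying in bins $c_i$. On each of its bins $c$, set

$$\hat s=\bar y+\hat W\zeta_c,\qquad \bar y=\frac1n\sum_i y_i,\qquad \hat W=\frac1n\sum_i(y_i-\bar y)\zeta_{c_i}^T, \tag{2}$$

with $\hat s=0$ if $n=0$. This is the least squares formula with the sample mean and covariance of the codes replaced by $0$ and $I$. HV's calculation likewise keeps no fluctuations of the feature covariance. Eq. 2 is not the exact minimizer of the empirical loss.

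Appendix B shows that $\hat s(x,t)$ converges in law to $\mathcal N(s(x,t),V(x,t))$ as $N\to\infty$, where

$$V(x,t)=\frac{\kappa\,\Sigma(x,t)}{2t\,p_t(x)} . \tag{3}$$

The limit is therefore centered on the memorizing score everywhere. The inverse probability factor is the one HV finds for bin features, and the role of $\Sigma$ was identified by Vastola (2025).

**Sampling.** Fix any $\rho\in(0,1]$. We integrate $-\dot x=\hat s$ with Euler steps. Each step is as long as possible, subject to moving at most $\rho h$ in space and not passing the end of the current block. No noise is injected. Taking $\rho$ small resolves the features as finely as desired.

## 3 GENERALIZATION AND FRICTION: INTUITION

Consider a particle on a line whose unit cells have velocities alternating between $v+a$ and $v-a$. The spatial mean is $v$. If $0<a<v$, crossing two cells takes time $(v+a)^{-1}+(v-a)^{-1}$, so the long-run speed is $v-a^2/v$. If $a\ge v$, the particle stops. In higher dimensions it can go around an obstacle, but we will show that it soon meets a region whose velocities all point inward.

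Where is the variance large enough to stop it? At small times, the target is uncertain in the direction joining the two nearest examples, with variance of exponential order $e^{-(d_2^2-d_1^2)/4t}$. The density $p_t$ has order $e^{-d_1^2/4t}$. In that direction,

$$V\approx\exp\{(2d_1^2-d_2^2)/4t\}.$$

If $d_2<\sqrt2\,d_1$, this overwhelms the score, which grows only like $1/t$. To be held in all $D$ directions, a sample needs $D+1$ examples within that distance.

## 4 MAIN THEORETICAL RESULTS

The effective velocity comes from a *cell problem*. Give the unit cubes of $\mathbb R^D$ independent velocities $G_c\sim\mathcal N(v,V)$, with $V\succ0$. Start uniformly in $[0,1)^D$ and run the solver for unit time, with maximal step length $\rho$. If $X$ is the displacement, define

$$B(v,V):=\mathbb E X,\qquad b(x,t):=B\big(s(x,t),V(x,t)\big). \tag{4}$$

**Theorem 1 (Score variance acts as deterministic friction)** *Consider the model of Section 2. Fix the training set, $\kappa$, $\rho$, a seed, and $t_0\in(0,1)$. As $N\to\infty$, the sampler's trajectory converges in probability, uniformly on $[t_0,1]$, to the solution of*

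$$-\dot x_t=b(x_t,t). \tag{5}$$

*The function $B$ is smooth. For a constant $C$ depending only on $D$, and every unit vector $u$,*

$$|u\cdot(B(v,V)-v)|\le C\sqrt{u^TVu\;\log(e+|v|+\|V\|)}, \tag{6}$$

$$|B(v,V)|\le C\,|V^{-1/2}v|\qquad\text{whenever }|V^{-1/2}v|\le1. \tag{7}$$

See Appendices A and B for the proof. By Eq. 6, the sampler follows the score in directions of low variance. By Eq. 7, once the noise dominates, the speed is bounded by the *signal-to-noise ratio* of the estimate, however large the score is.

Let $q_t$ be the law of the solution of Eq. 5 with $x_1\sim p_1$. Its *output* is $\lim_{t\to0}x_t$, or a failure symbol if the limit does not exist. Let $q_0$ be the law of the output. Define the neighbors of a point and the *gap region* by

$$\operatorname{Nb}(x)=\{\mu\in\Lambda:|x-\mu|\le\sqrt2\,d_1(x)\},$$

$$\Gamma=\big\{x:\text{ the points }\mu\in\Lambda\text{ with }|x-\mu|<\sqrt2\,d_1(x)\text{ affinely span }\mathbb R^D\big\}.$$

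**Theorem 2 (Friction fills exactly the gap region)** *For every training set, every $\kappa>0$ and every $\rho\in(0,1]$:*

*(i) If a trajectory of Eq. 5 converges to $x_0$, then $x_0$ lies in the affine span of $\operatorname{Nb}(x_0)$.*

*(ii) The absolutely continuous part of $q_0$ has positive density almost everywhere on $\Gamma$, and zero density almost everywhere else.*

*(iii) Every training example is an atom of $q_0$.*

See Appendix C for the proof. Are the new samples correctly distributed? Suppose the examples are drawn independently from a positive density $\pi\in C^2(\mathbb T^D)$. Let $q_t^\infty$ be defined like $q_t$, with $\pi$ in place of the training distribution. It does not depend on the examples.

**Theorem 3 (The generalization error is a universal constant)** *Let $P_D=(1-2^{-D/2})^D$. Fix $D$, $\pi$, $\kappa$ and $\rho$. As $M\to\infty$, in probability,*

$$\operatorname{TV}(q_0,q_0^\infty)\to1-P_D,\qquad \sup_{0\le t\le1}\operatorname{TV}(q_t,q_t^\infty)\to1-P_D. \tag{8}$$

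*The law $q_0^\infty$ has a positive continuous density, which converges uniformly to $\pi$ as $\kappa\to0$. Hence $\operatorname{TV}(q_0,\pi)\to1-P_D$ as $M\to\infty$ and then $\kappa\to0$.*

See Appendix D for the proof. The upper bound holds at every stopping time. Only the matching lower bound uses our convention for trajectories without a limit.

### 4.1 SPECIAL CASES

Three changes to the model each remove the effect. The first is the comparison made in HV's Corollary 1.1.

**Corollary 1.1 (Exact score targets memorize)** *In Eq. 2, replace each $y_i$ by $s(x_i,t_i)$. The convergence in Theorem 1 then holds with $b=s$. The limiting law at time $t$ is $p_t$, which tends to the training distribution as $t\to0$.*

**Corollary 1.2 (A coarse solver memorizes)** *Keep the noisy targets, but take one Euler step per block. The conclusion of Corollary 1.1 again holds.*

**Corollary 2.1 (The inverse probability factor is necessary)** *Give a window with $n$ draws $\lceil\kappa n\rceil$ random features. Theorem 1 then holds with $V=\kappa\Sigma$, and the outputs of the limiting flow lie in a countable set.*

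## 5 INTERPRETING THE FRICTION

### 5.1 EFFECT OF DIMENSION

The limiting error does not depend on the data density or on $\rho$.

| $D$ | 1 | 2 | 10 | 20 | 40 |
|---|---|---|---|---|---|
| Noisy targets, $1-P_D$ | 0.71 | 0.75 | 0.27 | 0.019 | 0.000038 |
| Exact score targets | 1 | 1 | 1 | 1 | 1 |

The constant $P_D$ is the limiting probability that a fresh data point lies in $\Gamma$. It approaches one because nearest neighbor distances become nearly equal as $D$ grows.

### 5.2 COPIES AND NEAR-COPIES

Memorization is often diagnosed by a small ratio $d_1/d_2$ (Yoon et al., 2023). By Theorem 2(i), a limit point with only one neighbor equals that neighbor. Every limit point therefore has

$$d_1/d_2\in\{0\}\cup[1/\sqrt2,\,1].$$

The limiting flow produces exact copies and well-separated new points, but no near-copies. Its output is thus unlike a Gaussian kernel density estimate, which places mass immediately around every example.

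### 5.3 GENERAL ROLE OF THE V KERNEL

HV asks what use it is to have more variance in atypical regions. Corollary 2.1 gives an answer in this model. The uncertainty of the target vanishes at almost every point as $t\to0$, so it cannot hold a sample by itself. Division by $p_t$ turns it into a diverging variance on an open set.

## 6 DISCUSSION AND CONCLUSION

In the model studied here, target variance is enough to turn memorization into generalization, as HV proposed. The mechanism is a deterministic change of drift. Independent training runs on the same examples therefore agree, seed by seed, in the limit.

The results have several limitations. (i) We use piecewise constant features on a torus, and a moment estimator. Minimum-norm least squares would have a different variance in windows with more features than draws. (ii) The limits are ordered: first $N\to\infty$, then $t\to0$, then $M\to\infty$ at fixed $D$. The total variation statements concern the limiting flow, and we give no finite-sample rates. In particular, we do not contradict the finding of Bertrand et al. (2025) that target noise matters little for high-dimensional images. (iii) For the remaining fraction $1-P_D$ of trajectories, we do not prove convergence, or determine how they divide between copies and lower-dimensional interpolations.

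## REFERENCES

HV. *High variance score function estimates help diffusion models generalize.* Manuscript.

Q. Bertrand, A. Gagneux, M. Massias, R. Emonet. On the closed-form of flow matching: generalization does not arise from target stochasticity. arXiv:2506.03719, 2025.

T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. NeurIPS, 2025.

Z. Chen. On the interpolation effect of score smoothing in diffusion models. arXiv:2502.19499, 2025.

P. Glynn. Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM* 33, 1990.

Z. Kadkhodaie, F. Guth, E. Simoncelli, S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. ICLR, 2024.

T. Komorowski, S. Peszat, T. Szarek. On ergodicity of some Markov processes. *Ann. Probab.* 38, 2010.

H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.

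J. Pidstrigach. Score-based generative models detect manifolds. NeurIPS, 2022.

Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

J. Vastola. Generalization through variance: how noise shapes inductive biases in diffusion models. ICLR, 2025. arXiv:2504.12532.

M. Vergassola, M. Avellaneda. Scalar transport in compressible flow. *Physica D* 106, 1997.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.* 23, 2011.

Y.-H. Wu, P. Marion, G. Biau, C. Boyer. Taking a big step: large learning rates in denoising score matching prevent memorization. COLT, 2025.

T. Yoon, J. Choi, S. Kwon, E. Ryu. Diffusion probabilistic models generalize when they fail to memorize. ICML workshop, 2023.

H. Zhang et al. The emergence of reproducibility and consistency in diffusion models. ICML, 2024.

## A THE CELL PROBLEM

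Cells are the cubes $c+[0,1)^D$ with $c\in\mathbb Z^D$. The starting point is $U$, and $R$ is the path's maximal distance from $U$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Constants in Lemmas A.1–A.3 depend only on $D$ and the moment order.

**Lemma A.1 (A priori bounds)** *Let the $G_c$ be Gaussian, not necessarily independent or identically distributed. Suppose $\|G_c-v\|_2\le a$ and $\|u\cdot(G_c-v)\|_2\le a_u$ for all $c$. Then the solver terminates almost surely, and*

$$\|R\|_k\le C_k(1+|v|+a)^2,\qquad \|u\cdot(X-v)\|_4\le Ca_u\sqrt{\log(e+|v|+a)} .$$

*Proof.* Put $\omega(z)=\sqrt{\log(e+z)}$ and

$$\Xi=\sup_c\frac{|G_c-v|}{\omega(|c|)},\qquad \Xi_u=\sup_c\frac{|u\cdot(G_c-v)|}{\omega(|c|)}.$$

Gaussian tails and a union bound give $\|\Xi\|_k\le C_ka$ and $\|\Xi_u\|_k\le C_ka_u$.

Any initial part of the path lasts at most unit time, so its radius $R'$ satisfies $R'\le|v|+\Xi\,\omega(R'+2\sqrt D)$. Since $\omega(z+2\sqrt D)\le C\sqrt{1+z}$, we obtain $R\le C(1+|v|+\Xi)^2$. Only finitely many velocities are used, so there are finitely many steps.

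Finally, $X$ is a time average of those velocities. Hence $|u\cdot(X-v)|\le\Xi_u\,\omega(R+2\sqrt D)$, and Hölder's inequality finishes the proof. ∎

This proves Eq. 6. From now on the $G_c$ are independent with law $\mathcal N(v,V)$. Put $\theta=|V^{-1/2}v|$ and $Q_n=[-n,n)^D$.

**Lemma A.2 (Traps)** *If $\theta\le1$, the path leaves $Q_n$ with probability at most $Ce^{-cn}$.*

*Proof.* Suppose a step first lands outside $Q_n$, at a point $z$. This event and the point $z$ depend only on $U$ and the velocities inside $Q_n$. The point lies in a coordinate half-space $\mathcal H$ that is a union of cells disjoint from $Q_n$.

Choose an orthonormal eigenbasis $e_i$ of $V$. Choose the signs so that each $e_i$ has nonnegative inner product with the normal pointing into $\mathcal H$. With $K=\sqrt D+1$, the box

$$\mathcal T=z+\Big\{\sum_i\alpha_ie_i:0\le\alpha_i\le2K\Big\}$$

lies in $\mathcal H$ and meets at most $C$ cells.

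For every such cell, with center $m_c$, and every $i$, require that $e_i\cdot G_c$ be positive if $e_i\cdot(m_c-z)\le K$ and negative otherwise. These components are independent of each other and of the path so far. Each has a mean of at most one standard deviation in absolute value. The requirements therefore hold with conditional probability at least $c>0$.

On this event the path never leaves $\mathcal T$. Indeed, steps have length at most one, a coordinate $\alpha_i<1$ must increase, and a coordinate $\alpha_i>2K-1$ must decrease. We have $\mathcal T\subset Q_{n+m}$ for an integer $m=m(D)$. Thus

$$\mathbb P(\text{leave }Q_{n+m})\le(1-c)\,\mathbb P(\text{leave }Q_n),$$

and iteration proves the claim. ∎

The trap prescribes only signs in the eigenbasis. This is why the bound does not depend on the condition number of $V$.

**Lemma A.3 (Derivatives)** *The function $B$ is smooth. If $\theta\le1$, then $|B|\le C\theta$, and its differential satisfies*

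$$|dB|\le C\Big(|V^{-1/2}dv|+\theta\,\|V^{-1/2}(dV)V^{-1/2}\|\Big). \tag{9}$$

*Proof.* Let $A_n$ be the event that the path stays in $Q_n$ but not in $Q_{n-1}$. For any constant vector $v_0$,

$$B-v_0=\sum_{n\ge1}\mathbb E[(X-v_0)1_{A_n}].$$

The $n$-th integrand is a bounded function of $U$ and $(2n)^D$ velocities. The parameters enter only through the Gaussian density of those velocities, which we differentiate.

Near a base point $(v,V)$, write the mean as $v+V^{1/2}w$ and the covariance as $V^{1/2}(I+Y)V^{1/2}$. At $(w,Y)=0$, a $j$-th derivative of the joint density, divided by that density, has $L^2$ norm at most $C_jn^{Dj}$. By Hölder's inequality,

$$|\partial^j_{w,Y}B|\le C_j\|X-v_0\|_4\sum_n n^{Dj}\,\mathbb P(A_n)^{1/4}\qquad(j\ge1). \tag{10}$$

By Lemma A.1 the series converges locally uniformly in $(v,V)$. This justifies termwise differentiation and proves smoothness. If $\theta\le1$, Lemma A.2 and the choice $v_0=0$ bound the first two derivatives by $C$.

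Reflection through the center of $[0,1)^D$ shows that $B(0,V)=0$ for every $V$. Cell faces cause no difficulty here: each step ends at $U$ plus one of countably many functions of the velocities, so almost surely it avoids all faces. Thus $B$ and $\partial_YB$ vanish at $v=0$. Integrating along the segment from $0$ to $v$ gives $|B|+|\partial_YB|\le C\theta$. Together with $|\partial_wB|\le C$, this is Eq. 9. ∎

This proves Eq. 7.

**Lemma A.4 (Vanishing variance)** *Let $(v,S)$ range over a compact set with $S\succ0$. The maps $(v,S)\mapsto B(v,a^2S)$ are bounded in $C^1$ uniformly in $a>0$, and converge in $C^1$ to $v$ as $a\to0$.*

*Proof.* Enlarge the compact set slightly. For $a$ above some $a_0$, Lemma A.3 gives the $C^1$ bound. For $a\le a_0$, Lemma A.1 gives $\|X-v\|_4\le Ca$. Eq. 10 with $v_0=v$ then bounds derivatives of order $j=1,2$ in $(v,S)$ by $Ca^{1-j}$.

We next show that $B(v,a^2S)-v=o(a)$ uniformly. Take $a_k\to0$ and $(v_k,S_k)\to(v,S)$. Write $G_c=v_k+a_kS_k^{1/2}z_c$, using one array of standard Gaussians. If $T_c$ is the time for which the velocity of cell $c$ is used, then

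$$(X-v_k)/a_k=S_k^{1/2}\sum_cT_cz_c .$$

The paths stay in one random bounded set, on which the velocities converge uniformly to $v$. The steps of the path with constant velocity $v$ almost surely avoid cell faces. So each $T_c$ converges to a function of $U$ alone, and the limit of the display has mean zero. The display is bounded in $L^4$, so its mean tends to zero.

Thus $f=B(v,a^2S)-v$ satisfies $|f|\le\varepsilon a$ with $\varepsilon\to0$, and $|\nabla^2f|\le C/a$. A difference quotient of length $a\sqrt\varepsilon$ gives $|\nabla f|\le C\sqrt\varepsilon$. ∎

## B PROOF OF THE EFFECTIVE FLOW

On $\mathbb T^D\times[t_0/2,1]$, the functions $s$ and $V$ are smooth and $p_t$ is bounded below. Also $V\succ0$, because $\Lambda$ spans $\mathbb R^D$ and all its points have positive posterior weight. Hence $b$ is Lipschitz there. Constants may now depend on $t_0$, $\kappa$ and the training set.

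**The fitted weights.** The probability that two draws share a block, or that some draw is within $h$ of a window boundary, is $O(N^2h+Nh/g)=o(1)$.

There are $O(\sqrt N)$ relevant windows, each with expected count of order $\sqrt N$. The targets have bounded conditional moments of every order. Fourth moment bounds and a union bound therefore give, uniformly over windows and in probability,

$$\frac{n}{Ng^{D+1}}-2tp_t(x)\to0,\qquad\bar y-s(x,t)\to0,\qquad\hat\Sigma-\Sigma(x,t)\to0.$$

Here $(x,t)$ is any point of the window, and $\hat\Sigma$ is the sample covariance of its targets.

Given draws in distinct bins, the $r$ columns of $\hat W$ are independent with law $\mathcal N(0,\hat\Sigma/n)$. The same moment argument gives $\hat W\hat W^T-V(x,t)\to0$ uniformly. There are polynomially many bins, so all codes have norm at most $\sqrt N$ with probability tending to one. On these events $|\hat s|\le C\sqrt N$, and the movement within any block is at most $Ch\sqrt N$.

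Condition on the draws, and on the shifts and codes of the blocks that contain a draw. This determines the weights. There are at most $N$ such blocks, so they contribute total displacement $O(N^{3/2}h)=o(1)$.

Call the other blocks *free*. They are independent and their shifts are uniform. Given its shift, a free block has independent bin values with laws exactly $\mathcal N(\bar y,\hat W\hat W^T)$. A fixed time lies in a free block with probability tending to one, which also proves the claim around Eq. 3.

**One free block.** Suppose the sampler enters a free block at $(x,t)$. Rescale space and time by $h$. The entry point is uniform in its bin.

For fixed $m$, the joint law of the values in $Q_m$ is within $o(1)$ in total variation of the cell problem with parameters $(s(x,t),V(x,t))$. Couple the two arrays. Their displacements agree unless the coupling fails or the path leaves $Q_m$. By Lemma A.1, both displacements have bounded second moments, and the exit probability is at most $C/m$.

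Apply Cauchy–Schwarz, let $N\to\infty$, and then let $m\to\infty$. In the original units, the displacement has conditional mean $h(b(x,t)+o(1))$ and conditional second moment $O(h^2)$, uniformly in $(x,t)$.

**Summing over blocks.** The centered displacements form a martingale, whose maximum is $O(\sqrt h)$ in $L^2$ by Doob's inequality. So the sampler follows the Euler recursion for Eq. 5 with cumulative error $o(1)$ in probability. Gronwall's inequality proves Theorem 1. ∎

For Corollary 1.1, exact targets give $\hat\Sigma=O(g^2)$, and hence $\hat W\hat W^T\to0$. By Lemma A.1, a free block then has displacement $h(s+o(1))$ in $L^2$. For Corollary 1.2, a single Euler step has conditional mean $h(s+o(1))$ and second moment $O(h^2)$. In both cases the summation above applies with $b=s$. ∎

## C PROOF OF THE GAP-FILLING LAW

### C.1 THE VARIANCE AT SMALL TIMES

For $\mu\in\Lambda$, put $E_\mu=e^{-|x-\mu|^2/4t}$. Let $E_1=\max_\mu E_\mu$, and define

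$$Z=\sum_\mu E_\mu,\qquad H=\sum_{\mu,\mu'}E_\mu E_{\mu'}(\mu-\mu')(\mu-\mu')^T.$$

The posterior weights are $E_\mu/Z$, and $p_t=Z/(M(4\pi t)^{D/2})$, with $\pi$ here the usual constant. Therefore

$$s=\frac{\sum_\mu E_\mu(\mu-x)}{2tZ},\qquad \Sigma=\frac{H}{8t^2Z^2},\qquad V=c_D\,\kappa Mt^{D/2-3}\frac{H}{Z^3}. \tag{11}$$

We will repeatedly use that $E_\mu/E_1$ is nondecreasing in $t$.

**Lemma C.1 (Variance in a gap)** *Suppose $D+1$ points of $\Lambda$ lie within distance $d_*\le\sqrt2\,d_1(x)$ of $x$, and their simplex has width at least $w$ in every direction. For $t\le1$ and any spatial partial derivative $\partial$,*

$$V\succeq c\,\kappa Mt^{D/2-3}w^2(E_1/Z)^3\,e^{(2d_1^2-d_*^2)/4t}\,I, \tag{12}$$

$$\|V^{-1/2}(\partial V)V^{-1/2}\|\le3|s|+\frac Ct\big(1+M^2w^{-2}e^{-1/t}\big). \tag{13}$$

*The constants depend only on $D$.*

*Proof.* In any direction, some vertex differs from the nearest example by at least $w/2$. Hence $H\succeq\frac14w^2E_1e^{-d_*^2/4t}I$, which gives Eq. 12. Since $d_1^2\le D/4$, it also gives $H\succeq\frac14w^2e^{-D/t}I$.

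Differentiating $Z^{-3}$ contributes at most $3|s|$ to Eq. 13. Differentiating $H$ multiplies each of its positive semidefinite terms by a component of $(\mu+\mu'-2x)/2t$. Pairs with both points within $4\sqrt D$ of $x$ thus contribute a matrix between $-CH/t$ and $CH/t$. Each unit cube contains $M$ points of $\Lambda$, so the other pairs contribute norm at most $CM^2t^{-1}e^{-2D/t}$. Dividing by the lower bound on $H$ proves Eq. 13. ∎

### C.2 PROOF OF THEOREM 2

The training set is fixed, and constants may depend on it and on the point under study. Comparison with $t=1$ gives $\sum_\mu E_\mu(1+|\mu-x|^2)\le CE_1$. Hence

$$|s|\le C/t,\qquad\|\nabla s\|\le C/t^2,\qquad\|V\|\le e^{C/t}.$$

For $x$ near a given $x_0$, every $\mu\notin\operatorname{Nb}(x_0)$ satisfies $|x-\mu|^2\ge2d_1(x)^2+c$. Consequently,

$$\sum_{\mu\notin\operatorname{Nb}(x_0)}E_\mu(1+|\mu-x|^2)\le CE_1^2e^{-c/t}. \tag{14}$$

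*Part (i).* Suppose $x_0$ is outside the affine span of its neighbors. Then some unit vector $u$ and some $\alpha>0$ satisfy $u\cdot(\mu-x_0)=\alpha$ for all neighbors $\mu$. Pairs of neighbors contribute nothing to $u^THu$. Near $x_0$, Eqs. 11 and 14 thus give $u^TVu\le Ce^{-c/t}$, and $u\cdot s\ge\alpha/4t$ for small $t$. By Eq. 6, $u\cdot b\ge\alpha/8t$ for small $t$. This is not integrable at zero, so no trajectory converges to $x_0$.

*Part (ii).* On a small ball around $x_0\in\Gamma$, Eq. 12 gives $\|V^{-1/2}\|\le Ce^{-c/t}$, and Eq. 13 is at most $C/t$. By Lemma A.3, the $C^1$ norm of $b(\cdot,t)$ on that ball is at most $Ce^{-c/t}$ for small $t$.

For small $t_1$, the flow from $t_1$ to $0$ therefore exists on a smaller ball and is $C^1$-close to the identity. It is a diffeomorphism onto a neighborhood of $x_0$. Since $q_{t_1}$ has a positive continuous density, $q_0$ dominates a positive multiple of Lebesgue measure near $x_0$.

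Conversely, by (i), a limit point outside $\Gamma$ lies either in a proper affine subspace spanned by points of $\Lambda$, or in a set $\{x:|x-\mu|^2=2|x-\mu'|^2\}$. These are countably many null sets.

*Part (iii).* For $x_0=\mu\in\Lambda$, the only neighbor is $\mu$. Eqs. 6, 11 and 14 give $b=(\mu-x)/2t+O(e^{-c/t})$ nearby. Thus

$$\frac{d}{dt}\,\frac{x_t-\mu}{\sqrt t}=O(t^{-1/2}e^{-c/t}).$$

Every trajectory sufficiently close to $\mu$ at a small time $t_1$ stays close and converges to $\mu$. Such trajectories have positive probability. ∎

For Corollary 2.1, Appendix B applies with $r/n\to\kappa$. Now $V$ involves $H/Z^2$ in place of $H/Z^3$. Redefine $\operatorname{Nb}(x_0)$ as the set of nearest examples. Eq. 14 holds with $E_1$ in place of $E_1^2$, and the proof of (i) goes through. A finite set has at most one equidistant point in its affine span, so there are countably many possible outputs. ∎

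## D PROOF OF THE LIMITING ERROR

Put $\delta=M^{-1/D}$, $L=\log M$ and $t_M=\delta^2L^6$. Constants may depend on $D$, $\pi$ and $\kappa$ unless stated otherwise.

We use a standard consequence of Gronwall's inequality and Liouville's formula. Suppose velocity fields converge in $L^1([0,1];C^1(\mathbb T^D))$, and continuous initial densities converge uniformly. Then the transported densities converge uniformly in space and time.

### D.1 TIMES ABOVE $t_M$

Partition the torus into equal cubes of side between $\delta L^2$ and $2\delta L^2$. By Chernoff's inequality, with probability tending to one, every cube's count is comparable to $M$ times its volume. We work on this event. Every ball of radius $\ell\ge\sqrt{t_M}$ then contains between $cM\ell^D$ and $CM\ell^D$ points of $\Lambda$.

For $t\in[t_M,1]$ and $0\le j\le3$, it follows that

$$Z\ge cMt^{D/2},\qquad\sum_\mu E_\mu|\mu-x|^j\le CMt^{(D+j)/2},\qquad H\succeq cM^2t^{D+1}I. \tag{15}$$

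For the last bound in direction $u$, use pairs from the two balls of radius $\sqrt t$ centered at $x\pm2\sqrt t\,u$. Eqs. 1 and 11 now give

$$|s|\le Ct^{-1/2},\qquad\|\nabla s\|\le C/t,\qquad V=\kappa t^{-2}S,\qquad cI\preceq S\preceq CI,\qquad\|\nabla S\|\le Ct^{-1/2}, \tag{16}$$

with constants independent of $\kappa$. By Lemma A.3, $\|b(\cdot,t)\|_{C^1}\le C$ on $[t_M,t_1]$, for some $t_1>0$ independent of $M$.

Replacing sums by integrals proves Eq. 16 for the population quantities at all $t\in(0,1]$. Moreover, $s^\infty$ and $\nabla s^\infty$ are bounded, since $\pi$ is positive and $C^2$. Lemma A.4 gives $\|b^\infty(\cdot,t)\|_{C^1}\le Ct^{-1/2}$, uniformly in $\kappa$. Hence $q_t^\infty(x)$ is positive and continuous on $\mathbb T^D\times[0,1]$.

The same lemma gives $b^\infty(\cdot,t)\to s^\infty(\cdot,t)$ in $C^1$ as $\kappa\to0$, for each $t>0$. By dominated convergence, $q_0^\infty\to\pi$ uniformly.

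Return to fixed $\kappa$. On each interval $[\varepsilon,1]$, the uniform law of large numbers and the smoothness of $B$ give $b\to b^\infty$ in $C^1$. The bounds above control $[t_M,\varepsilon]$. Therefore, in probability,

$$\sup_{t\ge t_M}\|q_t-q_t^\infty\|_\infty\to0. \tag{17}$$

### D.2 TIMES BELOW $t_M$

Fix $\eta\in(0,1)$, and let constants depend on it. Let $\Gamma_\eta$ be the set of points $x$ such that

$$d_{D+1}\le\delta/\eta,\qquad 2d_1^2-d_{D+1}^2\ge\eta\delta^2,$$

and the simplex of the $D+1$ nearest examples has width at least $\eta\delta$ in every direction. Throughout the ball of radius $\eta^2\delta/20$ about such a point, Lemma C.1 applies with $w=\eta\delta$ and $2d_1^2-d_*^2\ge\eta\delta^2/2$.

Write $t=\delta^2\tau$, with $\tau\le L^6$. In this ball $d_1^2\le t_M$ for large $M$. Monotonicity of $E_\mu/E_1$ and Eq. 15 at time $t_M$ give

$$\sum_\mu E_\mu|\mu-x|^j\le L^C\delta^jE_1\qquad(j=0,1,2).$$

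Combine this with Eqs. 1 and 11–13, using $\tau^{D/2+1}e^{\eta/8\tau}\ge c$. For large $M$,

$$|s|\le\frac{L^C}{\delta\tau},\qquad\|\nabla s\|\le\frac{L^C}{\delta^2\tau^2},\qquad\|V^{-1/2}\|\le L^C\delta^2\tau^2,\qquad\|V^{-1/2}(\partial V)V^{-1/2}\|\le\frac{C}{\delta^2\tau}.$$

In particular, $\theta\le L^C\delta\tau=o(1)$. Lemma A.3 yields

$$|b|\le L^C\delta,\qquad\|\nabla b\|\le L^C/\delta. \tag{18}$$

The remaining time is only $\delta^2L^6$. Let $\Phi_t$ be the flow from $t_M$ to $t$. It exists on each ball of half the radius, for all $t\in[0,t_M]$. Uniformly there, it moves points by $o(\delta)$ and has derivative $I+o(1)$.

The map $\Phi_t$ is injective on $\Gamma_\eta$. Indeed, two points with the same image are $o(\delta)$ apart, so they lie in one such ball, on which $\Phi_t-\mathrm{id}$ is a contraction.

By Eq. 17 and a change of variables, the image of the restriction of $q_{t_M}$ to $\Gamma_\eta$ has density $(1+o(1))q_t^\infty$ on $\Phi_t(\Gamma_\eta)$. This image is part of $q_t$, and its mass is $q_0^\infty(\Gamma_\eta)+o(1)$. Hence

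$$\sup_{t\le t_M}\operatorname{TV}(q_t,q_t^\infty)\le1-q_0^\infty(\Gamma_\eta)+o(1). \tag{19}$$

For the reverse bound, let $\Gamma^+=\{x:d_{D+1}\le\sqrt2\,d_1\}$. A point outside $\Gamma^+$ has at most $D$ neighbors. By Theorem 2(i), $q_0$ is carried by $\Gamma^+$, a Lebesgue null set, and the failure symbol. Therefore

$$\operatorname{TV}(q_0,q_0^\infty)\ge1-q_0^\infty(\Gamma^+). \tag{20}$$

### D.3 THE MASS OF THE GAPS

For fixed $x$, the point process $(\Lambda-x)/\delta$ converges to a Poisson process of intensity $\pi(x)$. The limits at two distinct points of the torus are independent.

In the Poisson process, condition on $d_{D+1}$. The $D$ closer points are independent and uniform in the ball of that radius. Each lies outside the ball of radius $d_{D+1}/\sqrt2$ with probability $1-2^{-D/2}$. Thus $\mathbb P(x\in\Gamma^+)\to P_D$, whatever the intensity.

Since $q_0^\infty$ is not random, dominated convergence shows that the first two moments of $q_0^\infty(\Gamma^+)$ tend to $P_D$ and $P_D^2$. Hence $q_0^\infty(\Gamma^+)\to P_D$ in probability.

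In the Poisson process, almost surely $d_{D+1}$ is finite, $d_{D+1}\ne\sqrt2\,d_1$, and the nearest simplex is nondegenerate. Consequently,

$$\lim_{\eta\to0}\;\limsup_{M\to\infty}\;\mathbb E\,q_0^\infty(\Gamma^+\setminus\Gamma_\eta)=0.$$

Combining this with Eqs. 17, 19 and 20 proves Eq. 8, and completes the proof of Theorem 3. ∎
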